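# Optimality of the generalized Newton method and of its convergence radius in high-dimensional second order C-differentiable optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient $g$, and let its minimizer $x_*$ lie within distance $D$ of a given point. Suppose that the matrices $V$ of a second order C-differential operator are symmetric, have eigenvalues in $[\mu,L]$, and satisfy $\|g(x)-V(x-x_*)\|\le M\|x-x_*\|^\rho$ with $\rho>1$. If $D<r=(\mu/M)^{1/(\rho-1)}$, then $N$ generalized Newton steps leave an error of at most $r(D/r)^{\rho^N}$. We prove that, when the dimension is unrestricted, no deterministic or randomized algorithm with $N$ evaluations has a smaller worst-case error, provided $(D/r)^{\rho-1}\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa=L/\mu$. The radius $r$ is also a threshold for all algorithms. As $L\to\infty$ with the other data fixed, the number of evaluations needed for an accuracy $\varepsilon<\min\{D,r\}$ is bounded if $D<r$, asymptotic to $\log_\rho\kappa$ if $D=r$, and of order $\sqrt\kappa$ if $D>r$. For all values of the parameters, and for more general remainder bounds, we determine this number within a factor of three.

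*AMS classification:* 90C30; 90C60

*Keywords:* Generalized Newton method; Second order C-differentiable; Oracle complexity; Convergence radius

## 1. Introduction

We study the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is strongly convex and its gradient $g$ is Lipschitz continuous but need not be differentiable. An inexact generalized Newton method for (1) takes its matrices from a set-valued operator $T$ and computes

$$x_{k+1}=x_k+s_k,\qquad \|V_ks_k+g(x_k)\|\le\eta_k\|g(x_k)\|,\qquad V_k\in T(x_k). \tag{2}$$

All norms are Euclidean. The exact method has $\eta_k=0$. Local convergence for semismooth mappings was proved in [12, 7]. Pu and Zhang [10], building on Qi [11], used the following notion.

**Definition 1.1.** The function $f$ is *second order C-differentiable* at $x_*$ with C2 operator $T$ if $T$ has nonempty compact values near $x_*$, is upper semicontinuous at $x_*$, and

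$$g(x)-g(x_*)-V(x-x_*)=o(\|x-x_*\|),\qquad V\in T(x),\quad x\to x_*.$$

It has *degree* $\rho>1$ if the remainder is $O(\|x-x_*\|^\rho)$. It is *uniformly C2-convex* at $x_*$ if the matrices of $T(x_*)$ are uniformly positive definite.

Under these hypotheses at a minimizer $x_*$, Theorem 4.6 of [10] shows that (2) converges locally with order $\rho$ when $\eta_k=O(\|g(x_k)\|^{\rho-1})$. Section 5 of [10] turns to the question of reaching the neighborhood where this happens, and gives a line search method without a bound on its cost.

We ask how much any algorithm could improve on these results. Assume that $f$ is $\mu$-strongly convex, $g$ is $L$-Lipschitz, $\mu I\preceq V\preceq LI$, the remainder is at most $M\|x-x_*\|^\rho$, and $\|x_*\|\le D$. Put $\kappa=L/\mu$ and $r=(\mu/M)^{1/(\rho-1)}$. We count evaluations of $(f,g,V)$, allow randomization and unlimited memory, and take the worst case over all dimensions.

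1. If $(D/r)^{\rho-1}\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$, the least worst-case error after $N$ evaluations is exactly $r(D/r)^{\rho^N}$, for every $N$. The exact Newton method attains it (Theorem 4.2).
2. As $L\to\infty$ with the other data fixed, the cost of an accuracy $\varepsilon<\min\{D,r\}$ is bounded for $D<r$, is $(1+o(1))\log_\rho\kappa$ for $D=r$, and is of order $\sqrt\kappa$ for $D>r$ (Theorem 5.4).
3. For all parameter values, an accelerated gradient method followed by Newton steps is optimal within a factor of three in the number of evaluations (Theorem 5.3).

The lower bounds use $C^\infty$ functions with $T=\{\nabla^2f\}$, and they hold even if derivatives of all orders are supplied. For deterministic algorithms, dimension $2N+2$ suffices.

The model of complexity is that of Nemirovsky and Yudin [9]. If nothing is assumed about the regularity of the Hessian, second derivatives do not improve the first order complexity $\sqrt\kappa\log(1/\varepsilon)$ [9, 2]. The exact first order minimax error was found by Drori and Taylor [5, 13].

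For $2M$-Lipschitz Hessians, Arjevani, Shamir and Shiff [3] proved a deterministic lower bound of order $\min\{\sqrt\kappa,(MD/\mu)^{2/7}\}+\log\log(1/\varepsilon)$, up to constants. They also gave an upper bound in which $\kappa$ enters only through a logarithm. Such functions satisfy our remainder bound, with $\rho=2$, at every base point. Result 2 shows that the dependence on $\kappa$ becomes $\sqrt\kappa$ when the bound is assumed only at $x_*$, as in [10], however little $D$ exceeds $r$. Sharp radii for the smooth Newton iteration itself are classical [14], and global rates for a regularized semismooth Newton method are given in [1].

The closest exact result we know is due to Jang and Ryu [6]. They show that no deterministic method using derivatives of finite order improves on the Picard iteration for a contraction $F$. For the equation $x-F(x)=0$ with $T\equiv\{I\}$, this is an analogue of result 1 with a linear remainder bound. Their mappings have nonsymmetric Jacobians, so they are not gradients, and the rate concerned is linear.

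Our proof borrows the Chebyshev worst case for quadratics [8], the resisting oracle [9], and the use of flattened chain functions and random rotations [15, 2, 4]. The new difficulty is to flatten the function while keeping the remainder bound, with its exact constant, at every point. We write a quadratic as a sum of squares of which all but the first vanish both at the origin and at $x_*$. Removing these squares near their zero sets has almost no effect on the remainder. The only significant contribution comes from restoring strong convexity, and it is at most $\mu$ times the norm of the undiscovered part of $x_*$.

Section 2 defines the problem class. Section 3 constructs the hard functions. Section 4 proves the lower bound and the optimality of the Newton method, and Section 5 treats globally convergent methods.

## 2. Second order C-differentiable problems and their complexity

A *modulus* is a continuous function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(t)/t$ is positive and nondecreasing for $t>0$. The main example is $\omega(t)=Mt^\rho$. Fix a modulus $\omega$ and numbers $0<\mu<L$ and $D>0$.

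**Definition 2.1.** The class $\mathcal P_n$ consists of the pairs $(f,T)$ on $\mathbb R^n$ with the following properties.

(a) The function $f$ is $\mu$-strongly convex, $g$ is $L$-Lipschitz, and the minimizer satisfies $\|x_*\|\le D$.

(b) The operator $T$ has nonempty compact values and is upper semicontinuous at $x_*$. Every $V\in T(x)$ is symmetric, with $\mu I\preceq V\preceq LI$.

(c) For all $x$ and all $V\in T(x)$,

$$\|g(x)-V(x-x_*)\|\le\omega(\|x-x_*\|). \tag{3}$$

**Remark 1.** If $\omega(t)=Mt^\rho$ with $\rho>1$, each member of $\mathcal P_n$ is uniformly C2-convex at $x_*$ with degree $\rho$. Conversely, a pair that satisfies (a) and (b) and has degree $\rho$ at $x_*$ satisfies (3) for some $M$, since the left side of (3) is at most $2L\|x-x_*\|$. Conditions (b) and (c) are global forms of inequalities (45) and (46) of [10].

**Definition 2.2.** An *evaluation* at $x$ returns $f(x)$, $g(x)$ and a matrix $V_x\in T(x)$, where the Borel selection $x\mapsto V_x$ is part of the problem. An algorithm with $N$ evaluations chooses evaluation points $x_0,\dots,x_{N-1}$ and an output $x_N$. Each is a Borel function of the earlier answers and of a random seed. The algorithm may use $n,\mu,L,\omega,D$ and $N$. The minimax error is

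$$E(N)=\sup_n\ \inf_{\text{algorithms}}\ \sup_{\mathcal P_n}\ \mathbb E\|x_N-x_*\|,$$

and $N(\varepsilon)=\min\{N\ge1:E(N)\le\varepsilon\}$.

Throughout the paper we write

$$\Phi(t)=\min\{t,\omega(t)/\mu\},\qquad \gamma=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}, \tag{4}$$

and $\Phi^N$ denotes the $N$-fold composition of $\Phi$. The function $\Phi$ is continuous and increasing, and $\Phi(ct)\le c\Phi(t)$ for $0\le c\le1$. Also

$$\cosh\gamma=\frac{L+\mu}{L-\mu},\qquad \tanh\frac\gamma2=\frac1{\sqrt\kappa},\qquad \frac2{\sqrt\kappa}\le\gamma\le\frac2{\sqrt{\kappa-1}}. \tag{5}$$

The next proposition is the usual Newton estimate.

**Proposition 2.3.** *Let $(f,T)\in\mathcal P_n$, $\|x-x_*\|\le t$, $V\in T(x)$ and $\|Vs+g(x)\|\le\eta\|g(x)\|$. Then*

$$\|x+s-x_*\|\le(\omega(t)+\eta Lt)/\mu. \tag{6}$$

*Moreover, $E(N)\le\Phi^N(D)$.*

**Proof.** We have $V(x+s-x_*)=(Vs+g(x))-(g(x)-V(x-x_*))$ and $\|g(x)\|\le Lt$. This gives (6).

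Given $x$ and a known error bound $t$, take the exact Newton step if $\omega(t)<\mu t$, and stay at $x$ otherwise. By (6), the new error is at most $\Phi(t)$. Repeat this $N$ times, starting from $x=0$ and $t=D$. □

## 3. A family of uniformly C2-convex functions

Fix $N\ge1$ and define positive numbers $b_k$ by

$$b_k^2=1-\tanh(N\gamma)\tanh(k\gamma)=\frac{\cosh((N-k)\gamma)}{\cosh(N\gamma)\cosh(k\gamma)},\qquad 0\le k\le N. \tag{7}$$

Since $\cosh(t+\gamma)\le e^\gamma\cosh t$,

$$b_0=1,\qquad b_N=\frac1{\cosh(N\gamma)},\qquad e^{-\gamma}\le\frac{b_k}{b_{k-1}}<1. \tag{8}$$

Call a positive sequence $d_0,\dots,d_N$ *admissible* if $d_0=D$ and $d_k/b_k$ is nonincreasing. Such a sequence is strictly decreasing. Put $d_{N+1}=0$ and define $a\in\mathbb R^{N+1}$ by $a_i=(d_{i-1}^2-d_i^2)^{1/2}>0$. Then

$$\sum_{i>j}a_i^2=d_j^2,\qquad 0\le j\le N. \tag{9}$$

The vector $a$ will give the coordinates of the minimizer.

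**Lemma 3.1.** *For every admissible sequence there is a lower bidiagonal matrix $B$ of order $N+1$ such that $\mu I\preceq B^{\mathrm T}B\preceq LI$ and $(Ba)_i=0$ for $i\ge2$.*

**Proof.** Put $b_{N+1}=0$ and $p_i=b_{i-1}^2-b_i^2$. With $C_i=\cosh(i\gamma)$ and $\lambda=\tanh(N\gamma)\sinh\gamma$, we have

$$p_i=\frac{\lambda}{C_{i-1}C_i}\quad(1\le i\le N),\qquad p_{N+1}=\frac1{C_N^2}.$$

Let $h=(L-\mu)/4$. Let $\pi_1=\pi_{N+1}=2$ and $\pi_i=1$ otherwise, and set $c_i=h\lambda\pi_i/C_{i-1}^2$. We first show that for $z\in\mathbb R^{N+1}$, with $z_0=0$,

$$\mu\sum_{i=1}^{N+1}p_iz_i^2\le\sum_{i=1}^{N+1}c_i(z_i-z_{i-1})^2\le L\sum_{i=1}^{N+1}p_iz_i^2. \tag{10}$$

In the variables $\sqrt{p_i}\,z_i$, the middle form has matrix $\hat B^{\mathrm T}\hat B$, where $\hat B$ is lower bidiagonal with $\hat B_{ii}=\sqrt{c_i/p_i}$ and $\hat B_{i,i-1}=-\sqrt{c_i/p_{i-1}}$. The tridiagonal matrix $\hat B\hat B^{\mathrm T}$ has the same eigenvalues. Its first, interior and last diagonal entries are

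$$2hC_1,\qquad h\,\frac{C_{i-2}+C_i}{C_{i-1}},\qquad 2h\Big(\frac{C_{N-1}}{C_N}+\lambda\Big).$$

All of these equal $2h\cosh\gamma=(L+\mu)/2$. Its $(i,i+1)$ entry is $-\sqrt{c_ic_{i+1}}/p_i=-h\sqrt{\pi_i\pi_{i+1}}$. For every vector $u$,

$$\Big|2h\sum_{i=1}^N\sqrt{\pi_i\pi_{i+1}}\,u_iu_{i+1}\Big|\le h\sum_{i=1}^N(\pi_iu_i^2+\pi_{i+1}u_{i+1}^2)=\frac{L-\mu}2\|u\|^2.$$

The eigenvalues therefore lie in $[\mu,L]$, which proves (10).

For $1\le j\le N+1$, apply (10) to $(z_1,\dots,z_j,z_j,\dots,z_j)$ and sum by parts. This gives

$$\mu\sum_{i\le j}b_{i-1}^2(z_i^2-z_{i-1}^2)\le\sum_{i\le j}c_i(z_i-z_{i-1})^2\le L\sum_{i\le j}b_{i-1}^2(z_i^2-z_{i-1}^2). \tag{11}$$

Let $\xi_j=d_{j-1}^2/b_{j-1}^2$ for $1\le j\le N+1$, and $\xi_{N+2}=0$. Multiply (11) by $\xi_j-\xi_{j+1}\ge0$ and add over $j$. Since $\sum_i d_{i-1}^2(z_i^2-z_{i-1}^2)=\sum_i a_i^2z_i^2$, we obtain

$$\mu\sum_i a_i^2z_i^2\le\sum_i\xi_ic_i(z_i-z_{i-1})^2\le L\sum_i a_i^2z_i^2.$$

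Define $(By)_i=\sqrt{\xi_ic_i}\,(y_i/a_i-y_{i-1}/a_{i-1})$, omitting the second term when $i=1$. This matrix has both properties. □

For vectors $\alpha,\beta$ indexed by $2,\dots,N+1$, define the symmetric matrix $H(\alpha,\beta)$ by

$$y^{\mathrm T}H(\alpha,\beta)y=(By)_1^2+\sum_{i=2}^{N+1}\big[(1-\alpha_i)(By)_i^2+\mu\beta_iy_i^2\big].$$

**Lemma 3.2.** *If $0\le\nu_2\le\dots\le\nu_{N+1}\le1$, then $\mu I\preceq H(\nu,\nu)\preceq LI$.*

**Proof.** The vector $\nu$ is a convex combination of vectors equal to $0$ for $i\le j$ and to $1$ for $i>j$, where $1\le j\le N+1$. Since $H$ is affine, it suffices to prove

$$\mu\sum_{i\le j}y_i^2\le\sum_{i\le j}(By)_i^2\le L\sum_{i\le j}y_i^2.$$

These sums involve only $y_1,\dots,y_j$, so we may choose the other coordinates. For the upper bound, set them to zero and use $\|By\|^2\le L\|y\|^2$. For the lower bound, choose them successively so that $(By)_i=0$ for $i>j$, and use $\|By\|^2\ge\mu\|y\|^2$. □

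Now let $v_1,\dots,v_{N+1}$ be orthonormal vectors in $\mathbb R^n$, and put

$$y_i=v_i^{\mathrm T}x,\qquad x_*=\sum_i a_iv_i,\qquad R(x)=\sqrt{D^2+\|x\|^2},$$

$$t_i(x)=\max_{i-1\le l\le N+1}\frac{|y_l|}{R(x)},\qquad 2\le i\le N+1.$$

Thus $\|x_*\|=D$ and $t_2\ge\dots\ge t_{N+1}$.

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Define $\psi$ by $\psi''(s)=\chi(s/2)$ and $\psi(0)=\psi'(0)=0$. Then $\psi(s)=s^2/2$ for $|s|\le1$, and $\psi$ is affine on each component of $|s|\ge2$. Also $|\psi'(s)|\le2$ and $|\psi(s)|\le2|s|$. In the rest of this section, the constants in $O(\cdot)$ depend only on $\chi$.

For $2\le i\le N+1$, numbers $0<\sigma\le\zeta\le\frac12$, and a unit vector $w\in\operatorname{span}\{v_{i-1},v_i\}$, let

$$X(x)=\prod_{l=i-1}^{N+1}\chi\Big(\frac{y_l}{\sigma R(x)}\Big),\qquad W(x)=2\zeta\sigma R(x),$$

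$$G_{i,w,\sigma}=XW^2\psi\Big(\frac{w^{\mathrm T}x}W\Big),\qquad \theta_{i,w,\sigma}=X\psi''\Big(\frac{w^{\mathrm T}x}W\Big)\in[0,1]. \tag{12}$$

**Lemma 3.3.** *Write $G$ and $\theta$ for the $C^\infty$ functions in (12). Where $t_i\ge\sigma$, we have $G=\theta=0$. Where $t_i\le\zeta\sigma$, we have $G=\frac12(w^{\mathrm T}x)^2$ and $\theta=1$. At every point,*

$$\nabla^2G=\theta ww^{\mathrm T}+O(N^2\zeta), \tag{13}$$

$$\nabla G-\nabla^2G\,(x-x_*)=\theta\,(w^{\mathrm T}x_*)w+O(N^2\zeta R). \tag{14}$$

**Proof.** The first two assertions follow from the definitions and from $|w^{\mathrm T}x|\le2t_iR$. It suffices to prove the estimates where $t_i\le\sigma$. There $|w^{\mathrm T}x|\le2\sigma R$.

We have $\|\nabla R\|\le1$ and $\|\nabla^2R\|\le1/R$. Hence $y_l/R$ has gradient $O(1/R)$ and Hessian $O(1/R^2)$, and

$$\nabla X=O\big(N/(\sigma R)\big),\qquad \nabla^2X=O\big(N^2/(\sigma R)^2\big).$$

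Let $s=w^{\mathrm T}x/W$ and $P=W^2\psi(s)$. Differentiation gives

$$\nabla P=W\psi'w+W(2\psi-s\psi')\nabla W,$$

$$\begin{aligned}\nabla^2P={}&\psi''ww^{\mathrm T}+(\psi'-s\psi'')(w\nabla W^{\mathrm T}+\nabla Ww^{\mathrm T})\\&+(2\psi-2s\psi'+s^2\psi'')\nabla W\nabla W^{\mathrm T}+W(2\psi-s\psi')\nabla^2W.\end{aligned}$$

The functions $\psi'-s\psi''$ and $2\psi-2s\psi'+s^2\psi''$ are bounded, because they are constant on each component of $|s|\ge2$. Moreover,

$$W|2\psi-s\psi'|\le6|w^{\mathrm T}x|,\qquad \|\nabla W\|\le2\zeta\sigma,\qquad \|\nabla^2W\|\le2\zeta\sigma/R.$$

Therefore

$$P=O(\zeta\sigma^2R^2),\qquad \nabla P=O(\zeta\sigma R),\qquad \nabla^2P=\psi''ww^{\mathrm T}+O(\zeta).$$

The product rule for $G=XP$ yields (13) and $\nabla G=O(N\zeta R)$. Finally, $\|x-x_*\|\le2R$ and $|w^{\mathrm T}x|\le2\zeta R$ give (14). □

For $i\ge2$, write $(By)_i=\sqrt{\ell_i}\,w_i^{\mathrm T}x$, where $w_i$ is a unit vector in $\operatorname{span}\{v_{i-1},v_i\}$. Lemma 3.1 gives

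$$0<\ell_i\le L,\qquad w_i^{\mathrm T}x_*=0. \tag{15}$$

Given an integer $m\ge1$, define

$$S_i=\frac1m\sum_{k=1}^m\big(\mu\,G_{i,v_i,\zeta^{2k-1}}-\ell_i\,G_{i,w_i,\zeta^{2k}}\big),$$

$$f(x)=\frac12\|B(y-a)\|^2+\frac\mu2\big(\|x\|^2-\|y\|^2\big)+\sum_{i=2}^{N+1}S_i(x). \tag{16}$$

As $t_i$ decreases, $S_i$ replaces $\frac12(By)_i^2$ by $\frac\mu2y_i^2$ in $m$ stages. Each stage adds curvature before it removes any.

**Proposition 3.4.** *There is a constant $K$, depending only on $\chi$, with the following property. Let $0<\delta\le\frac12$, and let $d_0,\dots,d_N$ be admissible with*

$$(1+\delta)\mu d_j\le\omega\big((1-\delta)d_{j-1}\big),\qquad 1\le j\le N. \tag{17}$$

*Set $\zeta=\delta d_N/(KN^3\kappa D)$ and $\tau=\zeta^{2m+1}$. Then the following statements hold for the function (16).*

(a) *If $1\le j\le N+1$ and $|y_l|\le\zeta R(x)$ for all $l\ge j$, then $\|x-x_*\|\ge(1-\delta)d_{j-1}$.*

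(b) *At every point, $(1-\delta)\mu I\preceq\nabla^2f\preceq(L+\mu/m+\delta\mu)I$.*

(c) *The minimizer of $f$ is $x_*$, and (3) holds with $V=\nabla^2f(x)$.*

(d) *For $1\le j\le N$ there is a $C^\infty$ function $f_j$, depending on the orthonormal vectors only through $v_1,\dots,v_j$, such that $f=f_j$ on the open set $\{t_{j+1}<\tau\}$.*

**Proof.** Write $\Delta=\|x-x_*\|$, so that $R\le2D+\Delta$.

(a) For $K\ge6$ we have $\sqrt{N+1}\,\zeta\le\delta d_N/(4D)$. By (9),

$$\Delta\ge d_{j-1}-\sqrt{N+1}\,\zeta R\ge(1-\delta/2)d_{j-1}-\delta\Delta/4.$$

This implies (a).

(b) Let $\alpha_i$ be the mean of $\theta_{i,w_i,\zeta^{2k}}(x)$ over $1\le k\le m$, and let $\beta_i$ be the mean of $\theta_{i,v_i,\zeta^{2k-1}}(x)$. Split $\mathbb R^n$ into the span of the $v_i$ and its orthogonal complement. By (13),

$$\nabla^2f=\big(H(\alpha,\beta)\oplus\mu I\big)+O(N^3L\zeta). \tag{18}$$

For $c\in\{-1,0,1\}$, let $\nu_i^{(c)}$ be the fraction of the indices $1\le k\le m$ for which $t_i\le\zeta^{2k+c}$. Each $\nu^{(c)}$ is nondecreasing in $i$. Lemma 3.3 gives

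$$\nu_i^{(1)}\le\alpha_i\le\nu_i^{(0)}\le\beta_i\le\nu_i^{(-1)}\le\nu_i^{(1)}+1/m.$$

The matrix $H$ decreases in $\alpha$ and increases in $\beta$. By Lemma 3.2,

$$\mu I\preceq H(\nu^{(0)},\nu^{(0)})\preceq H(\alpha,\beta)\preceq H(\nu^{(1)},\nu^{(1)})+\frac\mu mI\preceq\Big(L+\frac\mu m\Big)I.$$

For large $K$, the error term in (18) has norm at most $\delta\mu$. This proves (b).

(c) The first two terms of (16) form a quadratic with minimizer $x_*$, so they contribute nothing to the left side of (3). If $t_{N+1}(x)>\zeta$, all the $S_i$ vanish near $x$, and (3) holds. By (a), this case includes $x=x_*$. Hence $g(x_*)=0$, and $x_*$ is the minimizer by (b).

Otherwise, let $j\in\{1,\dots,N\}$ be the least index with $t_{j+1}(x)\le\zeta$. Then $\beta_i=0$ for $i\le j$. By (14) and (15),

$$g(x)-\nabla^2f(x)(x-x_*)=\mu\sum_{i>j}\beta_ia_iv_i+O(N^3L\zeta R). \tag{19}$$

By (9), the first term on the right has norm at most $\mu d_j$. For large $K$, the second has norm at most $\delta\mu d_N\max\{1,\Delta/D\}$.

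Put $t=(1-\delta)d_{j-1}$. Then $t\le D$, and $t\le\Delta$ by (a), so $\max\{1,\Delta/D\}\le\Delta/t$. Using (17), the norm of (19) is at most

$$(1+\delta)\mu d_j\,\frac\Delta t\le\frac{\omega(t)}t\,\Delta\le\omega(\Delta).$$

(d) For $2\le i\le j$, obtain $S_i^{[j]}$ from $S_i$ by deleting the factors with $l>j$ from every product $X$. Put

$$f_j(x)=\frac12\sum_{i\le j}\big(B(y-a)\big)_i^2+\frac\mu2\Big(\|x\|^2-\sum_{i\le j}y_i^2\Big)+\sum_{i=2}^jS_i^{[j]}(x).$$

This involves only $v_1,\dots,v_j$. Where $t_{j+1}<\tau$, all the deleted factors equal $1$. On the same set, Lemma 3.3 gives $S_i=\frac\mu2y_i^2-\frac12(By)_i^2$ for $i>j$. Since $(Ba)_i=0$ for these $i$, we obtain $f=f_j$ there. □

## 4. A lower bound and the optimality of the Newton method

**Theorem 4.1.** *Let $N\ge1$ and $0<\varepsilon<1$. With $b_k$ as in (7), define*

$$d_0=D,\qquad d_k=\min\Big\{\frac{\omega(d_{k-1})}\mu,\ \frac{b_k}{b_{k-1}}\,d_{k-1}\Big\},\qquad 1\le k\le N. \tag{20}$$

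(a) *If $n\ge2N+2$, then for every deterministic algorithm with $N$ evaluations there is a $C^\infty$ function $f$ with $(f,\{\nabla^2f\})\in\mathcal P_n$ on which*

$$\|x_N-x_*\|\ge(1-\varepsilon)d_N. \tag{21}$$

(b) *For all sufficiently large $n$ there is a probability distribution on such functions under which every randomized algorithm with $N$ evaluations satisfies (21) with probability at least $1-\varepsilon$.*

*Both statements remain true if an evaluation returns all derivatives of $f$. In particular, $E(N)\ge d_N$.*

**Proof.** For small $\delta>0$, put $m=\lceil1/\delta\rceil$, $\mu'=\mu/(1-\delta)$ and $L'=L-2\delta\mu'>\mu'$. Define $b'_k$ by (7) for the pair $(\mu',L')$, and let

$$d'_0=D,\qquad d'_k=\min\Big\{\frac{\omega((1-\delta)d'_{k-1})}{(1+\delta)\mu'},\ \frac{b'_k}{b'_{k-1}}\,d'_{k-1}\Big\}.$$

By continuity, $d'_N\to d_N>0$ as $\delta\to0$. Fix $\delta\le\frac12$ so that $(1-\delta)d'_N\ge(1-\varepsilon)d_N$.

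Proposition 3.4 applies to the primed data. Since $L'+\mu'/m+\delta\mu'\le L$, each orthonormal family $v_1,\dots,v_{N+1}$ gives a function $f$ with $(f,\{\nabla^2f\})\in\mathcal P_n$.

Consider a simulated run of the algorithm in which the $j$th evaluation is answered using $f_j$. Call its points $\tilde x_0,\dots,\tilde x_N$. The point $\tilde x_{j-1}$ depends only on the seed and on $v_1,\dots,v_{j-1}$. Suppose that

$$|v_l^{\mathrm T}\tilde x_{j-1}|<\tau R(\tilde x_{j-1}),\qquad 1\le j\le l\le N+1. \tag{22}$$

By Proposition 3.4(d), $f$ and $f_j$ agree near $\tilde x_{j-1}$ for each $j\le N$. By induction, the simulated run is then the actual run on $f$, whichever derivatives are returned. Proposition 3.4(a) with $j=N+1$ gives $\|x_N-x_*\|\ge(1-\delta)d'_N$, and (21) follows.

For a deterministic algorithm, choose $v_j$ successively as a unit vector orthogonal to $v_1,\dots,v_{j-1}$ and $\tilde x_0,\dots,\tilde x_{j-1}$. These are at most $2N+1$ conditions, and they imply (22). This proves (a).

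For (b), choose the orthonormal family uniformly at random, independently of the seed. Condition on the seed and on $v_1,\dots,v_{j-1}$. Each $v_l$ with $l\ge j$ is then uniform on the unit sphere of a subspace of dimension at least $n-N$. The conditional mean of $(v_l^{\mathrm T}\tilde x_{j-1})^2$ is thus at most $R(\tilde x_{j-1})^2/(n-N)$. By Markov's inequality, (22) fails with probability at most

$$\frac{(N+1)^2}{\tau^2(n-N)}.$$

Since $\tau$ does not depend on $n$, this is at most $\varepsilon$ for large $n$. This proves (b).

Averaging over the distribution gives $E(N)\ge(1-\varepsilon)^2d_N$. Let $\varepsilon\to0$. □

**Theorem 4.2.** *For every $N\ge1$,*

$$\Phi^N\Big(\frac D{\cosh(N\gamma)}\Big)\le E(N)\le\Phi^N(D). \tag{23}$$

*If*

$$\frac{\omega(D)}{\mu D}\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}, \tag{24}$$

*then $E(N)=\Phi^N(D)$ for every $N\ge1$, and the exact generalized Newton method started at the origin attains this value.*

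**Proof.** The upper bound is Proposition 2.3. Let $d_k$ be given by (20), and put $u_k=d_kb_N/b_k$. Since $d_k\ge(b_k/b_{k-1})\Phi(d_{k-1})$ and $b_N\le b_{k-1}$,

$$u_k\ge\frac{b_N}{b_{k-1}}\Phi(d_{k-1})\ge\Phi(u_{k-1}).$$

We have $u_0=D/\cosh(N\gamma)$ and $u_N=d_N$, so Theorem 4.1 gives (23).

Under (24), $\omega(t)/\mu\le e^{-\gamma}t$ for all $t\le D$. By (8), the first term attains the minimum in (20) at every step. Hence $d_N=\Phi^N(D)$. In this case the method of Proposition 2.3 always takes the Newton step. □

For $\omega(t)=Mt^\rho$ with $\rho>1$, and $r=(\mu/M)^{1/(\rho-1)}$, we have

$$\Phi^N(t)=r(t/r)^{\rho^N}\quad(t\le r),\qquad \Phi^N(t)=t\quad(t\ge r), \tag{25}$$

and the left side of (24) is $(D/r)^{\rho-1}$. This gives result 1 of the introduction.

**Corollary 4.3.** *If $L$ is not prescribed, so that $\mathcal P_n$ is replaced by its union over all $L>\mu$, then the minimax error equals $\Phi^N(D)$ for every modulus, every $D>0$ and every $N\ge1$.*

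**Proof.** The method of Proposition 2.3 does not use $L$. For the lower bound, let $L\to\infty$ in (23), so that $\gamma\to0$. □

Thus, if neither $L$ nor $n$ is bounded and $D\ge r$, no fixed number of evaluations guarantees any reduction of the initial error bound.

**Remark 2.** By (6), the inexact method (2) with $\eta_k\le M_2\|g(x_k)\|^{\rho-1}$, as in [10], satisfies

$$\|x_{k+1}-x_*\|\le\mu^{-1}(M+M_2L^\rho)\|x_k-x_*\|^\rho.$$

Under (24), the only possible improvement of the resulting $N$-step bound is the removal of the term $M_2L^\rho$.

## 5. Globally convergent methods

We use the information-theoretic exact method (ITEM) of Taylor and Drori. Put $q=1/\kappa$, $A_0=0$ and

$$A_{k+1}=\frac{(1+q)A_k+2\big(1+\sqrt{(1+A_k)(1+qA_k)}\big)}{(1-q)^2}. \tag{26}$$

Theorem 3 of [13] states that, for every $\mu$-strongly convex function with $L$-Lipschitz gradient, the point $z_k$ that ITEM computes from $z_0$ with $k$ gradient evaluations satisfies

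$$\|z_k-x_*\|^2\le\frac{\|z_0-x_*\|^2}{1+qA_k}. \tag{27}$$

Switching from an accelerated gradient method to a Newton method is a familiar device (see [3]). We use it in the following form.

**Algorithm 5.1.** Let integers $k,j\ge0$ be given.

*Step 0.* Run $k$ iterations of ITEM from $z_0=0$. Set $x=z_k$ and $t=D/\cosh(k\gamma/2)$.

*Step 1.* Repeat the following $j$ times. If $\omega(t)<\mu t$, replace $x$ by $x-V_x^{-1}g(x)$. Then replace $t$ by $\Phi(t)$.

*Step 2.* Return $x$.

**Lemma 5.2.** *On $\mathcal P_n$, Algorithm 5.1 uses at most $k+j$ evaluations, and its output satisfies*

$$\|x-x_*\|\le\Phi^j\Big(\frac D{\cosh(k\gamma/2)}\Big). \tag{28}$$

**Proof.** Relation (26) is equivalent to $(1-q)\sqrt{A_{k+1}}=\sqrt{1+A_k}+\sqrt{1+qA_k}$. Write $\sqrt{qA_k}=\sinh\varphi_k$. Since $\tanh(\gamma/2)=\sqrt q$,

$$\sinh\varphi_{k+1}=\frac{\sqrt{q+\sinh^2\varphi_k}+\sqrt q\cosh\varphi_k}{1-q}\ge\frac{\sinh\varphi_k+\sqrt q\cosh\varphi_k}{\sqrt{1-q}}=\sinh\Big(\varphi_k+\frac\gamma2\Big).$$

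Hence $\varphi_k\ge k\gamma/2$, and (27) gives $\|z_k-x_*\|\le D/\cosh(k\gamma/2)$. By Proposition 2.3, Step 1 preserves the inequality $\|x-x_*\|\le t$. □

**Theorem 5.3.** *For every modulus $\omega$, all $0<\mu<L$, all $D>0$ and all $N\ge1$,*

$$E(3N)\le\Phi^N\Big(\frac D{\cosh(N\gamma)}\Big)\le E(N).$$

*Consequently, if $\varepsilon>0$ and $N_0$ is the least $N\ge1$ for which the middle term is at most $\varepsilon$, then $N_0\le N(\varepsilon)\le3N_0$.*

**Proof.** Combine (23) with Lemma 5.2 for $k=2N$ and $j=N$. □

The last theorem shows how the complexity changes at the Newton radius.

**Theorem 5.4.** *Let $\omega(t)=Mt^\rho$ with $\rho>1$, let $r=(\mu/M)^{1/(\rho-1)}$, and let $0<\varepsilon<\min\{D,r\}$. Keep $\mu,M,\rho,D$ and $\varepsilon$ fixed, and let $\kappa\to\infty$.*

(a) *If $D<r$, then for all sufficiently large $\kappa$,*

$$N(\varepsilon)=\Big\lceil\log_\rho\frac{\ln(r/\varepsilon)}{\ln(r/D)}\Big\rceil.$$

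(b) *If $D=r$, then*

$$\log_\rho\kappa-O(\ln\ln\kappa)\le N(\varepsilon)\le\log_\rho\kappa+O(1).$$

(c) *If $D>r$, then*

$$\tfrac12\sqrt{\kappa-1}\,\operatorname{arcosh}(D/r)\le N(\varepsilon)\le\sqrt\kappa\,\operatorname{arcosh}(D/r)+\log_\rho\kappa+O(1).$$

**Proof.** (a) Condition (24) holds for large $\kappa$. Apply Theorem 4.2 and (25).

(b) We have $\cosh(\gamma/2)=(1-1/\kappa)^{-1/2}$. Lemma 5.2 with $k=1$ gives

$$E(1+j)\le\Phi^j\Big(\frac r{\cosh(\gamma/2)}\Big)\le r\exp\Big(-\frac{\rho^j}{2\kappa}\Big). \tag{29}$$

This proves the upper bound. For $N=N(\varepsilon)$, relations (23), (25) and (5), together with $\ln\cosh t\le t^2/2$, give

$$\ln(r/\varepsilon)\le\rho^N\ln\cosh(N\gamma)\le\frac{2N^2\rho^N}{\kappa-1}.$$

Take logarithms and use $N=O(\ln\kappa)$ to obtain the lower bound.

(c) For $N=N(\varepsilon)$, relations (23) and (25) force $D/\cosh(N\gamma)<r$. The lower bound now follows from (5).

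For the upper bound, let $k=1+\lceil\sqrt\kappa\,\operatorname{arcosh}(D/r)\rceil$. By (5),

$$\cosh(k\gamma/2)\ge\cosh((k-1)\gamma/2)\cosh(\gamma/2)\ge(D/r)\cosh(\gamma/2).$$

By (28) and the second inequality of (29), a further $\log_\rho\kappa+O(1)$ Newton steps suffice. □

Part (c) limits every globalization of (2), including the line search method of [10]. In unrestricted dimension and for large $\kappa$, no use of $T$ reaches the region of fast convergence with fewer than about half the evaluations that ITEM needs using gradients alone. We have not determined the best constant between $\frac12$ and $1$ in (c). Our lower bounds also require the dimension to grow with $N$, so they do not determine the minimax error in a fixed dimension.
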